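# Static versus Dynamic Regret in Zeroth-Order Learning: The Exact Range of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarts convert static regret $T^q$ into dynamic regret $T^{1/(2-q)}V^{(1-q)/(2-q)}$, where $V$ bounds the variation of the payoffs. Héliou, Martin, Mertikopoulos and Rahier conjectured a matching conversion for lower bounds. We determine exactly how far the restart rate can be improved when the payoffs range over a symmetric convex class of Lipschitz functions and are observed with noise. The answer has two parts: (*a*) a lower bound $p\ge p^*(q)$ on the dynamic exponent $p$ of every such class, where
$$p^*(q)=\max\Big\{\frac{4q}{1+4q},\ \frac{2}{1+\sqrt{4/q-3}}\Big\};$$
and (*b*) a hierarchical construction attaining every $p\in[p^*(q),1/(2-q)]$. The conjecture therefore fails for every $q\in(1/2,1)$. We also show that it holds for all Hilbert balls.

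## 1. Introduction

In zeroth-order online optimization, a learner tries to maximize a changing objective while seeing only the rewards of its own actions. Given a compact convex set $\mathcal K\subset\mathbb R^d$ and a class $\mathcal F$ of payoff functions, each round $t=1,\dots,T$ has three steps:

1. An adversary puts in place a hidden function $u_t\in\mathcal F$.
2. The learner picks $x_t\in\mathcal K$.
3. The learner observes a reward with mean $u_t(x_t)$.

*Static* regret compares the learner with the best fixed action. *Dynamic* regret compares it with the best action of each round, usually under a budget $V$ on the variation $V_T=\sum_{t<T}\|u_{t+1}-u_t\|_\infty$.

The standard link between the two is the batching argument of Besbes, Gur and Zeevi [3]. If static regret $O(T^q)$ is attainable, then periodic restarts give dynamic regret
$$O\big(T^{\frac1{2-q}}\,V^{\frac{1-q}{2-q}}\big).\tag{1}$$
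For optimistic base algorithms, Wei and Luo [22] obtain this rate without knowing $V$.

For Lipschitz payoffs, $q=\frac{d+1}{d+2}$, and (1) is the rate $T^{\frac{d+2}{d+3}}V^{\frac1{d+3}}$ stated by Héliou et al. [13] for hierarchical dual averaging. As a route to its optimality, they conjectured a general principle [13, Sec. 5]: an adversary able to force static regret $\Omega(T^q)$ can also force dynamic regret of order (1).

The principle agrees with the known lower bounds for finitely many arms [2], linear payoffs [7], Lipschitz payoffs on an interval [19] and Matérn kernels [5, 14]. Each of these treats one specific class. Each also relies on instances that are hard at accuracy $\varepsilon$ and can be redrawn at a variation cost of order $\varepsilon$. We know of no earlier result that derives a polynomially larger dynamic lower bound from the static rate of a general class.

**Our contributions.** We settle the question for symmetric convex classes of Lipschitz functions, which we call *balls*. Write the minimax static and dynamic exponents of a ball as
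$$q=\frac{\alpha+1}{\alpha+2},\qquad p=\frac{\beta+2}{\beta+3},\tag{2}$$
so that the conjecture reads $\alpha=\beta$. We prove that a pair $(\alpha,\beta)$ occurs if and only if
$$0\le\beta\le\alpha\le\beta+\min\Big\{\frac1{\beta+3},\ \frac{\beta^2}{(2-\beta)_+}\Big\},\tag{3}$$
where the second fraction is infinite for $\beta\ge2$.

For example, at $q=2/3$ the conjecture predicts $T^{3/4}V^{1/4}$. We construct a ball on $[0,1]^3$ with static regret $\tilde\Theta(T^{2/3})$ and dynamic regret $\tilde\Theta(T^{\sqrt3-1}V^{2-\sqrt3})$. No ball with this static rate has a smaller dynamic exponent. For unit balls of reproducing kernel Hilbert spaces, we prove $\alpha=\beta$.

The lower bound works by turning any good tracking policy into a good static policy. It uses the information-ratio method [20] in its minimax form [4, 16], and ideas from the theory of decision-estimation coefficients [11, 12]. The construction ties each small change among the good actions to a large change among the bad ones, so the adversary wastes most of its budget. Our Hilbertian statement is a dynamic counterpart of the static lower bound of Ma and Scarlett [18] for general kernels.

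## 2. Setup and preliminaries

### 2.1. The model

**Assumption 1.** The class $\mathcal F$ is a *ball*. This means that it is a closed convex set of functions $\mathcal K\to[-\frac12,\frac12]$ with a common Lipschitz constant $L$, that $\mathcal F=-\mathcal F$, and that some member of $\mathcal F$ is non-constant.

The learner knows $\mathcal F$, $T$ and $V$. The adversary knows the learner's policy and fixes $u_1,\dots,u_T$ in advance. The observation is a sign $y_t\in\{-1,1\}$ with conditional mean $u_t(x_t)$. For two signs with means $a,b\in[-\frac12,\frac12]$, Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12(a-b)^2\le \mathrm{kl}(a,b)\le\tfrac43(a-b)^2.\tag{4}$$

*Remark 1.* The protocol of [13] reveals $u_t(x_t)$ exactly, whereas the analysis in [3] that motivates the conjecture has noisy feedback. With exact values, the principle fails for an elementary reason (cf. [21]). Affine payoffs on an interval have $q=1/2$, yet probing both endpoints every $n$ rounds gives dynamic regret $O(T/n+nV)$. We therefore study the noisy version, which is the setting of all the lower bounds cited above.

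For a distribution $\mu$ on $\mathcal K$, write
$$\langle f,\mu\rangle=\int f\,d\mu,\qquad \|f\|_\mu^2=\langle f^2,\mu\rangle,\qquad \Delta_f(\mu)=\max f-\langle f,\mu\rangle.$$
A finite set $Z\subset\mathcal K$ is *$\zeta$-dominant* if $\max_Zf\ge\max f-\zeta$ for all $f\in\mathcal F$. Positive constants $c,C$ depend only on the ball and on fixed exponents, and may change between occurrences.

### 2.2. Minimax regret: static and dynamic

With infima taken over randomized policies, define
$$S(T)=\inf\ \sup_{(u_t)}\ \max_{x\in\mathcal K}\sum_{t=1}^T\mathbb E[u_t(x)-u_t(x_t)],$$
$$D(T,V)=\inf\ \sup_{(u_t):\,V_T\le V}\ \sum_{t=1}^T\mathbb E[\max u_t-u_t(x_t)].$$

**Definition 1.** The *static* and *dynamic exponents* of $\mathcal F$ are
$$q=\limsup_{T\to\infty}\frac{\log S(T)}{\log T},\qquad p=\limsup_{T\to\infty}\frac{\log D(T,1)}{\log T}.$$
Its *static* and *dynamic dimensions* $\alpha,\beta$ are given by (2).

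The following facts are standard. We include a proof in Appendix A.

**Proposition 1.** *Every ball satisfies $0\le\beta\le\alpha\le d$.*

## 3. From dynamic to static regret on an arbitrary ball

In this section we bound $\alpha$ from above in terms of $\beta$. The proofs are in Appendices A and B.

### 3.1. Basic setup

For $\bar f\in\mathcal F$, let $\rho(n,\bar f,r)$ be the minimax expected regret *per round* over $n$ rounds, when $u_t\equiv f$ for an unknown $f\in\mathcal F$ with $\|f-\bar f\|_\infty\le r$.

**Lemma 1.** *We have $S(n)\ge n\rho(n,\bar f,r)$. If an integer $B\ge1$ satisfies $Bn\le T$ and $2r(B-1)\le V$, then $D(T,V)\ge Bn\rho(n,\bar f,r)$.*

**Lemma 2.** *If $\rho(n,\bar f,r)<\eta$, there is a distribution $\mu$ with $\Delta_{\bar f}(\mu)\le\eta$ such that, for all $f\in\mathcal F$,*
$$\|f-\bar f\|_\infty\le r,\quad 16n\|f-\bar f\|_\mu^2\le1\quad\Longrightarrow\quad \max f\le\max\bar f+4\eta+n^{-1/2}.$$

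Our static upper bounds come from the following form of the information-ratio method [4, 16, 20].

**Lemma 3.** *Let $Z$ be $\zeta$-dominant.*

*(a) Suppose that for every distribution $\pi$ on $Z$ and every family $(f_z)_{z\in Z}$ in $\mathcal F$, with $\bar f=\sum_z\pi_zf_z$, some $\mu$ satisfies*
$$\sum_z\pi_zf_z(z)-\langle\bar f,\mu\rangle\le a+\gamma\sum_z\pi_z\|f_z-\bar f\|_\mu^2.\tag{5}$$
*Then $S(T)\le(\zeta+a)T+2\gamma\log|Z|$.*

*(b) Suppose that for every $\pi$ and every family $(g_z)_{z\in Z}$ in $\mathcal F$,*
$$\sum_z\pi_zg_z(z)\le a+\Big(m\sum_z\pi_z\|g_z\|_\pi^2\Big)^{1/2}.\tag{6}$$
*Then $S(T)\le(\zeta+2a)T+\sqrt{2mT\log|Z|}$.*

*(c) Inequality (6) holds with $a=0$ for any functions $g_z$ whose restrictions to $\operatorname{supp}\pi$ span a space of dimension at most $m$.*

### 3.2. Certificates and designs

Fix $b>\beta$ and put $w=b+3$, so that $D(T,1)\le CT^{1-1/w}$ for all $T$. This bound yields two kinds of sampling distributions. The first has low regret and certifies that nearby functions have no much better action.

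**Lemma 4.** *There is $c_0>0$ with the following property. For all $\bar f\in\mathcal F$ and $0<\varepsilon\le r\le1$, some $\mu$ has $\Delta_{\bar f}(\mu)\le\varepsilon$ and satisfies, for all $f\in\mathcal F$,*
$$\|f-\bar f\|_\infty\le r,\quad\|f-\bar f\|_\mu^2\le c_0\varepsilon^w/r\quad\Longrightarrow\quad\max f\le\max\bar f+\varepsilon.$$

The second may be expensive to play, but it controls the supremum norm.

**Lemma 5.** *For every $\delta\in(0,1]$ there is a finitely supported distribution $\nu_\delta$ such that, with $\Gamma_\delta=C\delta^{-b}\ge1$,*
$$\|g\|_\infty\le\delta+\sqrt{\Gamma_\delta}\,\|g\|_{\nu_\delta}\qquad\text{for all }g\in\mathcal F.\tag{7}$$

### 3.3. Regret analysis

Occasional samples from $\nu_\delta$ remove the locality restriction in Lemma 4. This gives our first bound.

**Proposition 2.** *Every ball satisfies $\alpha\le\beta+1/(\beta+3)$.*

Inequality (7) also forces $\mathcal F$ to be close to a space of dimension $O(\Gamma_\delta)$. This gives the second.

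**Proposition 3.** *Every ball satisfies $q\le(2+\beta)/4$. Hence $\alpha\le\beta+\beta^2/(2-\beta)$ if $\beta<2$.*

In the Hilbertian case there is no loss.

**Proposition 4.** *Suppose the ball has the form $\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$, where $\phi$ maps $\mathcal K$ into a Hilbert space. Then $\alpha=\beta$.*

## 4. Hierarchical amplification

We now construct balls that attain these bounds. Fix $(\alpha,\beta)$ satisfying (3) with $\beta>0$, and let $\tau=\alpha-\beta$.

### 4.1. The amplification mechanism

At each scale $\delta_k=2^{-k}$, we plant a bandit with $N_k=\lceil\delta_k^{-\alpha}\rceil$ arms and payoffs of order $\delta_k$. Elsewhere in the domain we place *amplifiers*, which carry magnified low-rank copies of these payoffs. Their levels and gains are
$$J_k=\{j\in\mathbb N:(1-\tau)k\le j\le\alpha k/\beta\},\qquad r_k=\delta_k^{1-\tau},\qquad r_{kj}=\min\{r_k,\ \delta_k^{1-\alpha}\delta_j^\beta\}.$$
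The gain $r_{kj}$ is nonincreasing in $j$, and it equals $\delta_k^{1-\alpha}\delta_j^\beta$ for $j\ge k$. For $j\in J_k$ we have $\delta_j^\beta\ge\delta_k^\alpha\ge1/N_k$, and so $r_{kj}\ge\delta_k$.

**Lemma 6.** *For all $k\ge1$ and $j\in J_k$,*
$$\text{(a)}\quad r_{kj}^2\,\delta_j^\beta\le\delta_k^{1+\alpha},\qquad\qquad\text{(b)}\quad r_{kj}\,\delta_j^{\beta/2}\le\delta_j.$$

These inequalities correspond to the two terms in (3). The first makes the amplifiers too uninformative to help with the static problem. The second keeps them easy to track when the adversary turns them into the best actions.

For $j\in J_k$, choose an $N_k\times N_k$ matrix $M^{kj}$ with unit diagonal, off-diagonal entries at most $\delta_j^{\beta/2}$ in absolute value, and rank at most $Ck\delta_j^{-\beta}$. Such matrices are classical [1]. Take the normalized Gram matrix of $N_k$ random sign vectors in dimension $\lceil4\delta_j^{-\beta}\log(2N_k)\rceil$, and apply Hoeffding's inequality with a union bound. By Lemma 6(b),
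$$\|\theta\|_1\le\tfrac14\quad\Longrightarrow\quad r_{kj}\,\|M^{kj}\theta-\theta\|_\infty\le\delta_j/4.\tag{8}$$

Let $\mathcal K=[0,1]^d$, where $(d-1)(1-\tau)>\alpha$. Put $\chi(x)=\min\{1,(3x^{(1)}-1)_+\}$, where $x^{(1)}$ is the first coordinate. For $k\ge1$, $i\le N_k$ and $j\in J_k$, we place

- an *arm* $z_{ki}$ in the slab $\{\chi=0\}$;
- an *amplifier* $z_{kji}$ in the slab $\{\chi=1\}$.

Each of these points is the center of a cube of side $\kappa r_k$ inside its slab, and the cubes have disjoint interiors. This is possible for a small constant $\kappa$. Indeed, layers of thickness $\kappa r_k$, $k\ge1$, fit in each slab, and layer $k$ holds $\lfloor1/(\kappa r_k)\rfloor^{d-1}\ge N_k|J_k|$ cubes. For a center $z$ at scale $k$, let $\varphi_z(x)=(1-2\|x-z\|_\infty/(\kappa r_k))_+$.

**Definition 2.** The class $\mathcal F_{\alpha,\beta}$ consists of the functions
$$f=-\lambda\chi+\sum_{k,i}\delta_k\theta^k_i\,\varphi_{z_{ki}}+\sum_{k,j,i}r_{kj}(M^{kj}\theta^k)_i\,\varphi_{z_{kji}},$$
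where $|\lambda|\le\frac14$ and each $\theta^k\in\mathbb R^{N_k}$ has $\|\theta^k\|_1\le\frac14$.

Every coefficient at scale $k$ is at most $r_k/4$ in absolute value. Hence $|f|\le\frac12$ and $f$ is $(1+1/\kappa)$-Lipschitz. The class is a continuous linear image of a compact symmetric convex set, so it is a ball.

### 4.2. The tracking policy

The policy exploits the fact that some groups of actions must drift slowly. It applies to any ball, given $\delta\in(0,1]$, finite sets $Z_0,\dots,Z_j$, and numbers $m_k\ge1$, $\sigma_k>0$ such that:

- **(H1)** $Z=\bigcup_kZ_k$ is $\delta$-dominant.
- **(H2)** The restrictions of $\mathcal F$ to $Z_k$ span a space of dimension at most $m_k$.
- **(H3)** $\max_{Z_k}|f|\le\sigma_k\|f\|_\infty+\delta$ for all $f\in\mathcal F$.

The Kiefer–Wolfowitz theorem [15] states that finitely many vectors $\psi_x$ spanning $\mathbb R^m$ admit a distribution whose second-moment matrix $\Sigma$ is invertible and satisfies $\psi_x^\top\Sigma^{-1}\psi_x\le m$ for all $x$. Put $Q(x,x')=\psi_x^\top\Sigma^{-1}\psi_{x'}$. By (H2), every nonempty $W\subset Z_k$ then has a *design* $\pi$ and a kernel $Q$ such that, for $x\in W$ and $f\in\mathcal F$,
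$$\langle Q(x,\cdot)f,\pi\rangle=f(x),\qquad\|Q(x,\cdot)\|_\pi^2\le m_k,\qquad|Q|\le m_k.\tag{9}$$

Let $\iota=\log(2T|Z|)$. Each group $k$ keeps an active set $W_k$ and an index $U_k$.

1. Group $k$ divides the horizon into windows of $n_k=\lceil m_k/\delta^2\rceil$ rounds. At the start of each window, it sets $W_k=Z_k$ and $U_k=1$, and enters phase $1$.
2. In each round, the learner selects a group with the largest index and draws $x_t$ from the design of its active set.
3. Phase $\ell$ of group $k$ ends after $\lceil8m_k\iota4^\ell\rceil$ draws from that group. Let $\hat u(x)$ be the average of $Q(x,x_t)y_t$ over these draws, and let $\hat u^*=\max_{W_k}\hat u$. The group updates
$$U_k\leftarrow\hat u^*+2^{-\ell},\qquad W_k\leftarrow\{x\in W_k:\hat u(x)\ge\hat u^*-2^{1-\ell}\}$$
and enters phase $\ell+1$.

This combines design-based elimination [6, 17] with optimistic selection among base learners [8]. The difference here is that each group restarts on its own clock.

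**Proposition 5.** *Under (H1)–(H3), with an absolute constant $C$,*
$$D(T,V)\le C\iota\sum_{k=0}^j\Big(\delta T+\frac{m_k}\delta+\frac{m_k\sigma_kV}{\delta^2}\Big).$$

## 5. Analysis and results

**Regret of the amplified balls.** The construction has the intended rates at every large horizon and for every budget.

**Theorem 1.** *Let $(\alpha,\beta)$ satisfy (3), with $\beta>0$. For all large $T$ and all $V\in[1,T]$, the ball $\mathcal F_{\alpha,\beta}$ satisfies*
$$cT^{\frac{\alpha+1}{\alpha+2}}\le S(T)\le CT^{\frac{\alpha+1}{\alpha+2}}\log^{3/2}T,$$
$$cT^{\frac{\beta+2}{\beta+3}}V^{\frac1{\beta+3}}\le D(T,V)\le CT^{\frac{\beta+2}{\beta+3}}V^{\frac1{\beta+3}}\log^3T.$$

The proof is in Appendix C. The static lower bound uses a payoff function that never changes. The dynamic upper bound also holds, with the same proof, against an adversary that reacts to past play and keeps $V_T\le V$ on every path. So the counterexample does not depend on how well informed the adversary is.

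**The range of exponents.** Together with Section 3, this gives our main result.

**Theorem 2.** *A pair $(\alpha,\beta)$ consists of the static and dynamic dimensions of some ball, in some ambient dimension $d$, if and only if it satisfies (3).*

*Proof.* Necessity follows from Propositions 1–3. For $\beta>0$, sufficiency is Theorem 1. For $\beta=0$, (3) forces $\alpha=0$. The linear functions $x\mapsto\lambda x$ on $[0,1]$, with $|\lambda|\le\frac12$, attain this pair by Lemma 3(b, c) and Proposition 1. ∎

**Corollary 1.** *For $q\in[1/2,1)$, the dynamic exponents of balls with static exponent $q$ form exactly the interval $[p^*(q),1/(2-q)]$. This interval is a single point only for $q=1/2$.*

*Proof.* Under (2), the inequality $\beta\le\alpha$ reads $p\le1/(2-q)$. The two upper bounds on $\alpha$ read $\frac q{1-q}\le\frac{p^2}{1-p}$ and $q\le\frac p{4(1-p)}$. Solving for $p$ gives the claim. ∎

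The two constraints in (3) cross at $\beta=(\sqrt5-1)/2$. There the gap $\alpha-\beta$ can reach its largest value, $(5-\sqrt5)/10$.

*Remark 2.* Because the exponents are upper limits, the universal lower bound says that $D(T,1)\ge T^{p^*(q)-o(1)}$ along infinitely many horizons. It extends to larger budgets, since the argument of Lemma 1 gives $D(BT,2B)\ge B\,D(T,1)$.

*Remark 3.* Our examples refute the general principle of [13]. They do not improve the rate for the full Lipschitz class. We leave open the corresponding range of exponents for classes without symmetry, and for exact feedback.

## Appendix A. Information-theoretic tools

*Proof of Lemma 1.* The static claim is immediate. For the dynamic claim, fix a policy and choose the payoffs one block of $n$ rounds at a time. Once the earlier blocks are fixed, play in the next block is a randomized policy for the stationary problem. So some $f$ within $r$ of $\bar f$ causes expected regret at least $n\rho$ there, up to an arbitrarily small error. Each change of block costs variation at most $2r$. After $B$ blocks, keep the payoff fixed. The remaining rounds contribute nonnegative regret. ∎

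*Proof of Lemma 2.* Take a policy with per-round regret at most $\eta$ on all the functions defining $\rho$. Let $\hat\mu$ be the empirical distribution of its actions, and let $\mu=\mathbb E_{\bar f}\hat\mu$. Then $\Delta_{\bar f}(\mu)\le\eta$.

Let $f$ satisfy the premises, and put $g=f-\bar f$. The chain rule and (4) give $\mathrm{KL}(\mathbb P_{\bar f}\|\mathbb P_f)\le\frac43n\|g\|_\mu^2\le\frac1{12}$. The two laws are therefore within $1/4$ in total variation. By Markov's inequality,
$$\mathbb P_{\bar f}\big(\langle|g|,\hat\mu\rangle>n^{-1/2}\big)\le\tfrac14,\qquad\mathbb P_f\big(\Delta_f(\hat\mu)>4\eta\big)\le\tfrac14.$$
Hence some trajectory lies outside both events. On it,
$$\max f\le\langle f,\hat\mu\rangle+4\eta\le\max\bar f+n^{-1/2}+4\eta.\qquad∎$$

*Proof of Lemma 3.* (a) The set $\mathcal F^T$ is compact by the Arzelà–Ascoli theorem. Regret is Lipschitz in the payoff sequence, uniformly over policies, and policies can be mixed. By the minimax theorem, it suffices to bound the Bayes regret under a finitely supported prior on $\mathcal F^T$.

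Let $z^*$ maximize $\sum_tu_t$ over $Z$. Since $T^{-1}\sum_tu_t\in\mathcal F$, using $z^*$ as the comparator loses at most $\zeta T$.

At round $t$, let $\pi$ be the posterior law of $z^*$, and let $f_z=\mathbb E[u_t\mid\text{history},z^*=z]\in\mathcal F$. Draw $x_t$ from a distribution $\mu$ satisfying (5). By Carathéodory's theorem we may take $\mu$ finitely supported.

The conditional expected regret against $z^*$ is the left side of (5). The conditional mutual information between $z^*$ and $(x_t,y_t)$ is
$$\int\sum_z\pi_z\,\mathrm{kl}\big(f_z(x),\bar f(x)\big)\,d\mu(x)\ \ge\ \tfrac12\sum_z\pi_z\|f_z-\bar f\|_\mu^2.$$
These informations sum in expectation to at most $\log|Z|$, which proves (a).

(b) Take $\mu=\pi$ and $g_z=(f_z-\bar f)/2\in\mathcal F$. Put $I=\sum_z\pi_z\|f_z-\bar f\|_\pi^2$. The left side of (5) is at most $2a+\sqrt{mI}\le2a+m/(4\gamma)+\gamma I$. Apply (a) and optimize over $\gamma$.

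(c) The matrix $(\sqrt{\pi_z\pi_x}\,g_z(x))_{z,x}$ has rank at most $m$. Its trace is therefore at most $\sqrt m$ times its Frobenius norm. ∎

*Proof of Proposition 1.* Apply Lemma 3(b, c) to a $\delta$-net, with $m=|Z|=O(\delta^{-d})$ and $\delta=T^{-1/(d+2)}$. This gives $q\le\frac{d+1}{d+2}$.

In a block of $n$ rounds with variation $v$, the best fixed action loses at most $2nv$ to the roundwise maximizers. Restarting every $n$ rounds thus gives $D(T,1)\le(T/n)S(n)+3n$. Hence $p\le1/(2-q)$.

Finally, take $g\in\mathcal F$ with $\omega=\max g-\min g>0$, and let $f_\pm=\pm g/(2\sqrt n)$. By (4), the two $n$-round laws are within $1/2$ in total variation. On every trajectory, the two per-round regrets sum to $\omega/(2\sqrt n)$. Hence $\rho(n,0,1/(4\sqrt n))\ge\omega/(8\sqrt n)$. Lemma 1 with $n=B^2$ gives $D(B^3,1)\ge\omega B^2/8$, so $p\ge2/3$. ∎

## Appendix B. Regret bounds for arbitrary balls

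Throughout, $b>\beta$ and $w=b+3$. Each proposition is proved with $b$ in place of $\beta$, and then follows by letting $b\downarrow\beta$. We apply Lemma 3 to a $(1/T)$-net $Z$, for which $\zeta=L/T$ and $\log|Z|=O(\log T)$.

*Proof of Lemma 4.* Lemma 1 with $B=\lceil1/(2r)\rceil$ gives
$$\rho(n,\bar f,r)\le\frac{D(Bn,1)}{Bn}\le C\Big(\frac{2r}n\Big)^{1/w}.$$
Take $n=\lceil C'r\varepsilon^{-w}\rceil$ with $C'\ge4$ large enough that $\rho<\varepsilon/8$. Since $r\ge\varepsilon$ and $w\ge3$, we have $4\varepsilon^{-2}\le n\le2C'r\varepsilon^{-w}$. Lemma 2 with $\eta=\varepsilon/8$ now gives the claim, with $c_0=1/(32C')$. ∎

*Proof of Lemma 5.* Apply Lemma 4 with $\bar f=0$, $r=\delta/2$ and $\varepsilon=\delta/4$. Suppose $g\in\mathcal F$ has $\|g\|_\infty>r$. Both functions $\pm rg/\|g\|_\infty$ lie in $\mathcal F$, and one has maximum $r>\varepsilon$. Therefore $r^2\|g\|_\mu^2/\|g\|_\infty^2>c_0\varepsilon^w/r$.

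It follows that every $g\in\mathcal F$ satisfies $\|g\|_\infty\le\delta/2+\sqrt{C\delta^{-b}}\,\|g\|_\mu$. Moving $\mu$ onto a net of mesh $h$ changes $\|g\|_\mu$ by at most $Lh$. Taking $h$ small gives (7). ∎

*Proof of Proposition 2.* Put $s=w-1+1/w\ge2$, and fix $\bar f\in\mathcal F$.

**Step 1: Removing locality.** For $\varepsilon\in(0,1]$, set $r=\varepsilon^{1-1/w}$, so that
$$\varepsilon^s=\varepsilon^w/r=\varepsilon r^{w-1}.$$
With $\mu$ from Lemma 4, let $\mu^\varepsilon=(1-\varepsilon/2)\mu+(\varepsilon/2)\nu_{r/4}$. Then $\Delta_{\bar f}(\mu^\varepsilon)\le2\varepsilon$. We claim that, for a small constant $c_1$ and all $f\in\mathcal F$,
$$\|f-\bar f\|_{\mu^\varepsilon}^2\le c_1\varepsilon^s\quad\Longrightarrow\quad\max f\le\max\bar f+\varepsilon.\tag{10}$$
The premise gives $\|f-\bar f\|_{\nu_{r/4}}^2\le2c_1r^{w-1}$. Applying (7) to $(f-\bar f)/2\in\mathcal F$ yields
$$\|f-\bar f\|_\infty\le r/2+\big(2c_1\Gamma_{r/4}\,r^{w-1}\big)^{1/2}\le r.$$
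The premise also gives $\|f-\bar f\|_\mu^2\le2c_1\varepsilon^w/r$. Lemma 4 now proves (10).

**Step 2: Mixing accuracies.** This step parallels the comparison of constrained and offset coefficients in [11]. Let $\varepsilon=2^{-\ell}$ and
$$\mu^*=\sum_{i=0}^{\ell-1}2^{-i-1}\mu^{2^i\varepsilon}+2^{-\ell}\mu^1.$$
Then $\Delta_{\bar f}(\mu^*)\le(\ell+1)\varepsilon$.

Let $e=\max f-\max\bar f$, which is at most $1$. If $e>\varepsilon$, then $2^i\varepsilon<e\le2^{i+1}\varepsilon$ for some $0\le i<\ell$. By (10) and $s\ge2$,
$$\|f-\bar f\|_{\mu^*}^2\ge2^{-i-1}c_1(2^i\varepsilon)^s\ge\tfrac{c_1}4\,\varepsilon^{s-1}e.$$
So in all cases $e\le\varepsilon+\gamma\|f-\bar f\|_{\mu^*}^2$, with $\gamma=4\varepsilon^{1-s}/c_1$.

Thus (5) holds with $a=(\ell+2)\varepsilon$. Taking $\varepsilon\asymp T^{-1/s}$ gives $S(T)=O(T^{1-1/s}\log T)$. Hence $\alpha\le s-2=b+1/(b+3)$. ∎

*Proof of Proposition 3.* Fix $\delta$ and a distribution $\pi$ on $Z$, and write $\nu=\nu_\delta$ and $\Gamma=\Gamma_\delta$. Let $X=\operatorname{supp}(\pi+\nu)$. We work in the finite-dimensional space $H=L^2(X,\pi+\nu)$.

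**Step 1: Linear reconstruction.** We use the duality behind optimal linear recovery [9]. For $x\in X$, (7) gives
$$\max_{g\in\mathcal F}\ \min_{\|h\|_\nu\le\sqrt\Gamma}\ \big[g(x)-\langle hg,\nu\rangle\big]\le\delta.$$
By the minimax theorem and symmetry, some $h_x$ with $\|h_x\|_\nu\le\sqrt\Gamma$ satisfies $|g(x)-\langle h_xg,\nu\rangle|\le\delta$ for all $g\in\mathcal F$.

Define $A:H\to H$ by $(Av)(x)=\langle h_xv,\nu\rangle$. Then $|(Av)(x)|\le\sqrt\Gamma\|v\|_H$. Since $\pi+\nu$ has mass $2$, the squared Hilbert–Schmidt norm of $A$ is at most $2\Gamma$.

**Step 2: Reducing the rank.** At most $8\Gamma$ singular values of $A$ exceed $1/2$. So $\|(I-A)v\|_H\ge\|v\|_H/2$ on a subspace of codimension at most $8\Gamma$. Hence $I-A$ has at most $8\Gamma$ singular values below $1/2$. Let $P$ be the orthogonal projection onto the span of the corresponding right singular vectors.

For $g\in\mathcal F$ we have $\|(I-A)g\|_H\le\sqrt2\,\delta$. The vectors $(I-A)Pg$ and $(I-A)(g-Pg)$ are orthogonal, so
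$$\|(I-A)Pg\|_H\le\sqrt2\,\delta,\qquad\|g-Pg\|_H\le2\sqrt2\,\delta.$$
The error $g-APg$ equals both $(g-Pg)+(I-A)Pg$ and $(g-Ag)+A(g-Pg)$. These two expressions give, respectively,
$$\|g-APg\|_\pi\le3\sqrt2\,\delta,\qquad\max_X|g-APg|\le\delta+\sqrt{8\Gamma}\,\delta\le4\sqrt\Gamma\,\delta.$$

**Step 3: Bounding the regret.** The operator $AP$ has rank at most $8\Gamma$. Applying Lemma 3(c) to the functions $APg_z$, we get
$$\sum_z\pi_zg_z(z)\le4\sqrt\Gamma\,\delta+\sqrt{8\Gamma}\,\Big[\Big(\sum_z\pi_z\|g_z\|_\pi^2\Big)^{1/2}+3\sqrt2\,\delta\Big].$$
This is (6) with $a=16\sqrt\Gamma\delta$ and $m=8\Gamma$. Taking $\delta=T^{-1/2}$ gives $S(T)=O(T^{1/2+b/4}\sqrt{\log T})$. ∎

*Proof of Proposition 4.* Keep the notation $\pi,\nu,\Gamma$. Let $\Sigma_\mu=\int\phi\otimes\phi\,d\mu$ and $\xi=\delta^2/\Gamma$. By homogeneity, (7) gives $\langle\theta,\phi(x)\rangle^2\le2\Gamma\langle\theta,(\xi I+\Sigma_\nu)\theta\rangle$ for all $\theta$ and $x$. Equivalently,
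$$\langle\phi(x),(\xi I+\Sigma_\nu)^{-1}\phi(x)\rangle\le2\Gamma.$$
The effective dimension $E(\Sigma)=\operatorname{tr}[\Sigma(\xi I+\Sigma)^{-1}]$ is monotone in $\Sigma$. Therefore
$$E(\Sigma_\pi)\le E(\Sigma_\pi+\Sigma_\nu)\le\operatorname{tr}\big[(\Sigma_\pi+\Sigma_\nu)(\xi I+\Sigma_\nu)^{-1}\big]\le4\Gamma.$$
The Cauchy–Schwarz inequality in the metric $\xi I+\Sigma_\pi$ gives
$$\sum_z\pi_zg_z(z)\le\Big[E(\Sigma_\pi)\Big(\xi+\sum_z\pi_z\|g_z\|_\pi^2\Big)\Big]^{1/2}.$$
So (6) holds with $a=2\delta$ and $m=4\Gamma$. Taking $\delta=T^{-1/(b+2)}$ yields $\alpha\le b$. The reverse inequality $\beta\le\alpha$ is in Proposition 1. ∎

## Appendix C. Regret bounds for hierarchical amplification

### C.1. The gains

*Proof of Lemma 6.* (a) For $j\in J_k$ we have $\delta_j\le r_k$, so $r_{kj}^2\delta_j^\beta\le\delta_k^{(1-\tau)(2+\beta)}$. The inequality $(1-\tau)(2+\beta)\ge1+\alpha$ is equivalent to $\tau(\beta+3)\le1$.

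(b) With $x=j/k\in[1-\tau,\alpha/\beta]$, the claim reads
$$1-\tau+\beta(x-1)_++\beta x/2\ge x.$$
By piecewise linearity, it suffices to check three points.

- At $x=1-\tau$, it is immediate.
- At $x=\alpha/\beta$, it is equivalent to $\tau(2-\beta)\le\beta^2$.
- At $x=1$, it says $\tau\le\beta/2$. This follows from $\tau\le\beta^2/(2-\beta)$ if $\beta\le2/3$, and from $\tau\le1/3$ otherwise. ∎

### C.2. The tracking guarantee

*Proof of Proposition 5.*

**Step 1: Concentration.** Consider phase $\ell$ of group $k$ and a point $x\in W_k$. By (9), the terms $Q(x,x_t)y_t-u_t(x)$ over the draws of this phase are martingale differences. They are bounded by $2m_k$ and have conditional variance at most $m_k$.

Freedman's inequality [10] states that a martingale with increments bounded by $R$ and total conditional variance at most $v$ deviates by $a$ with probability at most $2\exp(-a^2/(2v+2Ra/3))$. Hence the phase is completed with average error above $2^{-\ell}$ with probability at most $2e^{-2\iota}$.

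At most $T$ phases receive a draw. So, with probability at least $1-1/T$, no such error occurs for any phase or point. The complementary event contributes at most $1$ to the expected regret, and we exclude it below.

**Step 2: The indices.** For the window of group $k$ containing round $t$, let $u^k$ be its first payoff function. Let $v_k(t)$ be the largest value of $|u_{t'}-u^k|$ on $Z_k$, over rounds $t'$ in that window. Applying (H3) to $(u_{t'}-u^k)/2\in\mathcal F$ gives
$$\sum_tv_k(t)\le n_k\sigma_kV+2\delta T.\tag{11}$$

At the end of phase $\ell$, we have $|\hat u-u^k|\le2^{-\ell}+v_k$ on the active set. If the best active point for $u^k$ is eliminated, the empirical maximizer survives and is at most $2v_k$ worse. Thus, after $\ell\ge0$ completed phases in the window,
$$U_k\ge\max_{Z_k}u^k-2\ell v_k,\qquad\min_{W_k}u^k\ge U_k-4\cdot2^{-\ell}-v_k.\tag{12}$$

**Step 3: Summation.** No group completes more than $\iota$ phases in a window. Suppose the group selected at round $t$ has completed $\ell_t$ phases. Its index is the largest, so (H1) and (12) give
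$$\max u_t-u_t(x_t)\le\delta+(2\iota+3)\sum_kv_k(t)+4\cdot2^{-\ell_t}.$$
Rounds with $2^{-\ell_t}\le\delta$ contribute at most $4\delta T$ to the sum of the last term. The other rounds contribute, in each window of group $k$, at most
$$\sum_{\ell\ge0:\,2^{-\ell}>\delta}4\cdot2^{-\ell}\lceil8m_k\iota4^{\ell+1}\rceil\le Cm_k\iota/\delta.$$
Group $k$ has at most $1+T\delta^2/m_k$ windows. Combining these bounds with (11) proves the proposition. ∎

### C.3. Proof of Theorem 1

**The hard instances.** For large $n$, let $k$ be the smallest integer with $16n\le\delta_k^{-(2+\alpha)}$. Then $cn^{-1/(2+\alpha)}\le\delta_k\le n^{-1/(2+\alpha)}$.

Let $\bar f=-\chi/4$. For $i\le N_k$, let $f_i$ have parameters $\lambda=\frac14$ and $\theta^k=e_i/4$, with all other parameters zero. Then $\max\bar f=0$, $\max f_i\ge\delta_k/4$ and $\|f_i-\bar f\|_\infty\le r_k$.

Consider the average $N_k^{-1}\sum_i(f_i-\bar f)^2$. On the cube of an arm at scale $k$, it is at most $\delta_k^2/(16N_k)$. On the cube of an amplifier at scale $k$ and level $j$, Lemma 6(a) bounds it by
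$$\tfrac1{16}r_{kj}^2\big(N_k^{-1}+\delta_j^\beta\big)\le\tfrac18\delta_k^{1+\alpha}.$$
It vanishes elsewhere. Every point of an amplifier cube has gap $1/4$ under $\bar f$. So, for every $\mu$,
$$\frac1{N_k}\sum_i\|f_i-\bar f\|_\mu^2\le\tfrac1{16}\delta_k^{2+\alpha}+\tfrac12\delta_k^{1+\alpha}\Delta_{\bar f}(\mu).\tag{13}$$

Suppose that $\rho(n,\bar f,r_k)<\delta_k/20$, and take $\mu$ from Lemma 2. By (13), some $i$ has $\|f_i-\bar f\|_\mu^2\le\delta_k^{2+\alpha}\le1/(16n)$. Lemma 2 then gives $\delta_k/4\le\delta_k/5+n^{-1/2}$. This is false for large $n$, because $\alpha>0$. Therefore
$$\rho(n,\bar f,r_k)\ge cn^{-1/(2+\alpha)}.$$

**The lower bounds.** Taking $n=T$ in Lemma 1 gives the static lower bound.

For the dynamic bound, note that $r_k/n\le n^{-(3+\beta)/(2+\alpha)}$. When $T/V$ exceeds a large constant, take
$$n=\big\lceil(2T/V)^{\frac{2+\alpha}{3+\beta}}\big\rceil,\qquad B=\lfloor T/n\rfloor.$$
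Then $n\le T$, because $\tau<1$ and $V\ge1$, and $2r_kB\le V$. Lemma 1 gives $D(T,V)\ge cT(V/T)^{1/(3+\beta)}$. Monotonicity in $V$ covers the remaining budgets.

**The groups.** Fix $j\ge1$ and put $\delta=\delta_j$. Let $o_0=(0,\dots,0)$ and $o_1=(1,0,\dots,0)$, so that $f(o_0)=0$ and $f(o_1)=-\lambda$. Define
$$Z_0=\{o_0,o_1\}\cup\{z_{kli}:l\le j\},\qquad Z_k=\{z_{ki}:i\le N_k\}\quad(1\le k\le j).$$
Only scales $k\le j/(1-\tau)$ occur in $Z_0$, so $\log|Z|\le Cj$.

*Condition (H1).* Every value of $f$ is at most its value at $o_0$, at $o_1$, or at some center. It therefore suffices to treat the centers outside $Z$.

- An arm at scale $k>j$ has value at most $f(o_0)+\delta$.
- For an amplifier $z_{kli}$ with $l>j$ and $j\notin J_k$, we have $j<(1-\tau)k$. So $r_k<\delta$, and its value is at most $f(o_1)+\delta$.
- For an amplifier $z_{kli}$ with $l>j$ and $j\in J_k$, (8) and $r_{kl}\le r_{kj}$ give
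$$f(z_{kli})\le-\lambda+(r_{kj}\theta_i^k)_++\delta/4\le\max\{f(o_1),f(z_{kji})\}+\delta/2.$$

*Condition (H2).* Summing the ranks of the matrices $M^{kl}$ with $l\le j$, we may take $m_0=Cj^2\delta^{-\beta}$. For $1\le k\le j$, take $m_k=N_k\le2\delta_k^{-\alpha}$.

*Condition (H3).* Take $\sigma_0=1$, and $\sigma_k=2\delta_k^\alpha\delta^{-\beta}$ for $1\le k\le j$. If $j>\alpha k/\beta$, then $\sigma_k\ge1$ and there is nothing to prove. Otherwise $j\in J_k$ and $\sigma_k=2\delta_k/r_{kj}$. By (8) and $r_{kj}\ge\delta_k$,
$$|f(z_{ki})|=\delta_k|\theta_i^k|\le\frac{\delta_k}{r_{kj}}\Big(|f(z_{kji})-f(o_1)|+\frac\delta4\Big)\le\sigma_k\|f\|_\infty+\delta.$$

**Putting the bounds together.** The restrictions of $\mathcal F_{\alpha,\beta}$ to $Z$ span a space of dimension at most $\sum_km_k\le Cj^2\delta^{-\alpha}$. Lemma 3(b, c) gives
$$S(T)\le\delta T+C\sqrt{j^3\delta^{-\alpha}T}.$$
Taking $\delta\asymp T^{-1/(\alpha+2)}$ proves the static upper bound.

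For the dynamic bound, we have $m_k\sigma_k\le4\delta^{-\beta}$ for $k\ge1$, so $\sum_km_k\sigma_k\le Cj^2\delta^{-\beta}$. Since $\alpha\le\beta+1$ and $V\ge1$, Proposition 5 gives
$$D(T,V)\le C\iota j^2\big(\delta T+V\delta^{-\beta-2}\big).$$
Taking $\delta\asymp(V/T)^{1/(\beta+3)}$ completes the proof. ∎
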